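\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[The maximal order of fractional Erlang queues]{The Maximal Order of Fractional Erlang Queues with Many Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The state probabilities of the fractional $M/E_k/1$ queue are known for orders $\nu\le1$, where they come from a time change. We study how far the order can be raised, for an initially empty queue and zero initial velocity. Away from critical load no order above one gives probabilities. At critical load the solution is a probability distribution at all times exactly when $\nu\le\nu_k$, where $1<\nu_k\le1+2/(k+1)$. Our main result is that $\nu_k=1+2/(k+1)$ for all sufficiently large $k$. Equality fails for $k=1$. The formula for the busy period is much more fragile: at critical load it remains a distribution function precisely up to an order $1+(4e^{-4/e})^{k+o(k)}$.
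\end{abstract}
\maketitle

\section{Introduction}
The Erlang queue $M/E_k/1$ serves a Poisson stream of rate $\lambda$ through $k$ exponential phases, each of rate $k\mu$. Ascione, Leonenko and Pirozzi \cite{ALP} ran this queue on the clock of an inverse $\nu$-stable subordinator. They showed that its state probabilities solve forward equations with a Caputo derivative of order $\nu$, and they computed these probabilities, the mean queue length and the law of the busy period. The clock exists only for $\nu\le1$, while the equations and the formulas make sense for larger $\nu$. We ask for which orders they still describe probabilities.

The case $k=1$ goes back to \cite{CPP}. Later work treats multiple arrivals and other clocks \cite{DK,PK1,PK2}, and other queues with Mittag-Leffler waiting times \cite{AC,BGS}, always with orders at most one. Orders above one are familiar from the diffusion-wave equation on the real line, whose fundamental solution is a probability density for all $\nu<2$ \cite{Fuj,SW}. Representations of solutions on a lattice are given in \cite{GLM}. We know of no published determination of the largest order allowed by a queue.

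In this paper we show that the equations of \cite{ALP} can be taken beyond order one only when $\lambda=\mu$. In that case, for all sufficiently large $k$, the solution started from the empty queue with zero velocity is nonnegative if and only if
\[
\nu\le 1+\frac{2}{k+1}.
\]
Necessity holds for every $k$ and comes from a branch point. Sufficiency is the hard part, since the fractional Poisson weights from which the solution is built are signed, and one oscillating mode loses its exponential damping at the endpoint. The proof uses compactness and gives no explicit bound on how large $k$ must be. Some restriction is needed, because the statement is false for $k=1$.

In Section \ref{s2} we recall the classical queue and its fractional equations.

In Section \ref{s3} we prove the obstructions and reduce positivity to a question on a random walk without boundary.

In Section \ref{s4} we study Mittag-Leffler functions of order close to one, and show that at critical load every $k$ allows some order above one.

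In Section \ref{s5} we prove the main result, Theorem \ref{main}.

In Section \ref{s6} we turn to the mean queue length and the busy period. For the latter, the allowed excess $\nu-1$ at critical load is exponentially small in $k$, and we find its exact exponential rate.

\section{Erlang queues and their fractional equations}\label{s2}
We measure the queue in phases, so that the state $(n,s)$ of \cite{ALP} becomes the integer $k(n-1)+s$. The resulting chain on $\mathbb N_0$ jumps by $+k$ at rate $\lambda$ and, outside $0$, by $-1$ at rate $k\mu$. Let $G$ be its generator and let $\cP^1(t)=\delta_0e^{tG}$. Put
\[
\psi(z)=\lambda(z^k-1)+k\mu(z^{-1}-1).
\]
This function is strictly convex on $(0,\infty)$. For $w>0$ the equation $\psi(z)=w$ has two positive roots $r(w)<1<\zeta(w)$, both analytic in $w$. It is classical (see \cite{Luc}) that the busy period has Laplace--Stieltjes transform $r(w)^k$. Denoting Laplace transforms by a hat, we also have
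\begin{equation}\label{gf}
\sum_{n\ge0}z^n\widehat{\cP}^1_n(w)=\frac{r}{k\mu(1-r)}\Bigl(1-\frac{\lambda}{k\mu}\sum_{i=1}^kr^{k+1-i}z^i\Bigr)^{-1},\qquad r=r(w).
\end{equation}
Indeed, by the forward equations, the left-hand side times $w-\psi(z)$ equals $1-k\mu(z^{-1}-1)\widehat{\cP}^1_0(w)$. Setting $z=r$ determines $\widehat{\cP}^1_0$, and division by $\psi(r)-\psi(z)$ gives \eqref{gf}.

For $\nu>0$ define
\begin{equation}\label{def}
\cP^\nu(t)=\delta_0E_\nu(t^\nu G),\qquad E_\nu(Z)=\sum_{m\ge0}\frac{Z^m}{\Gamma(\nu m+1)}.
\end{equation}
This is the unique continuous $\ell^1$-valued solution of $\cP^\nu=\delta_0+\mathcal I^\nu(\cP^\nu G)$, where $\mathcal I^\nu$ is the fractional integral. For $\nu\le1$ it gives the state probabilities of \cite[Theorem 3.1]{ALP}, and \eqref{def} is their analytic continuation in $\nu$. For $1<\nu\le2$ it solves the same Caputo system $D_t^\nu\cP^\nu=\cP^\nu G$, with $\cP^\nu(0)=\delta_0$ and zero initial velocity. For every order we have $\sum_n\cP^\nu_n(t)=1$ and, for large $s$,
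\begin{equation}\label{lap}
\widehat{\cP}^\nu_n(s)=s^{\nu-1}\widehat{\cP}^1_n(s^\nu).
\end{equation}

The busy period formula of \cite[Theorem 6.3]{ALP} is the function $B^\nu$ with $\widehat B^\nu(s)=r(s^\nu)^k/s$. If $r(w)^k=\sum_ma_mw^{-m}$ near infinity, then
\begin{equation}\label{defB}
B^\nu(t)=\sum_{m\ge k}\frac{a_mt^{\nu m}}{\Gamma(\nu m+1)},
\end{equation}
which is again defined for all $\nu>0$.

Powers and logarithms are principal unless otherwise specified. The letters $c,C$ denote positive constants independent of $k$, $\nu$, the time and the state.

\section{Admissible orders}\label{s3}
We call $\nu$ \emph{admissible} if $\cP^\nu_n(t)\ge0$ for all $n$ and $t$. The first lemma is an instance of the subordination principle \cite{Baz}.

\begin{lem}\label{sub}
If $\nu$ is admissible, so is every smaller order. If $B^\nu$ is nondecreasing, the same holds for every smaller order. Both properties pass to limits in $\nu$.
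\end{lem}
\begin{proof}
For $0<a<1$, the inverse $a$-stable subordinator satisfies $\E L_a(1)^p=\Gamma(1+p)/\Gamma(1+ap)$. Taking expectations term by term in \eqref{def} and \eqref{defB}, we get $\cP^{a\nu}(t)=\E\cP^\nu(t^aL_a(1))$ and $B^{a\nu}(t)=\E B^\nu(t^aL_a(1))$. Both series are continuous in $\nu$.
\end{proof}

\begin{thm}\label{obs}
If $\lambda\ne\mu$, the admissible orders form the interval $(0,1]$. If $\lambda=\mu$, they form an interval $(0,\nu_k]$, where $\nu_k$ depends only on $k$ and
\[
\nu_k\le1+\frac2{k+1}.
\]
The inequality is strict for $k=1$.
\end{thm}
\begin{proof}
Let $\nu>1$ be admissible. Then $0\le\cP^\nu_n\le1$, so $\widehat{\cP}^\nu_n$ is analytic for $\Re s>0$, and \eqref{lap} holds for all $s>0$.

If $\lambda>\mu$, then $r(0+)<1$, and \eqref{lap} gives $\widehat{\cP}^\nu_0(0+)=0$. This is impossible for a positive decreasing function.

If $\lambda<\mu$, then $\zeta(0+)>1$ is a simple zero of $\psi$, so $\zeta'(0+)$ is finite. The series \eqref{gf} has radius of convergence $\zeta(w)$. Each $\widehat{\cP}^\nu_n$ is log-convex, hence so is
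\[
\limsup_n\widehat{\cP}^\nu_n(s)^{1/n}=1/\zeta(s^\nu).
\]
Thus $\log\zeta(s^\nu)$ is concave and strictly increasing, yet its derivative at $0+$ vanishes. This is a contradiction.

If $\lambda=\mu$, we rescale time to have $\lambda=\mu=1$. For $k=1$ and $\nu=2$ we find $\widehat{\cP}^2_0(s)=(\sqrt{s^2+4}-s)/2$. Hence $\cP^2_0(t)=J_1(2t)/t$, where $J_1$ is the Bessel function. This changes sign, so $\nu_1<2$.

Let now $k\ge2$, $N=k+1$ and $\omega=e^{2\pi i/N}$. By Rouch\'e's theorem, $r(w)$ continues to the region $|w+N|>N$ as the only root of $z^N-(N+w)z+k$ in the unit disc. As $w$ tends to $w_1=N(\omega-1)$ within this region, $r(w)\to1/\omega$, because $1$ is the only root of $y^N-Ny+k$ in the closed disc.

Suppose that some $\nu\in(1+2/N,2]$ is admissible. By \eqref{lap}, the function $r/(1-r)$ extends analytically to the sector $|\arg w|<\nu\pi/2$. This sector meets the above region in a connected set, and it contains $w_1$, since $\arg w_1=\pi/2+\pi/N$. So $r$ extends analytically to a neighbourhood of $w_1$. Differentiating $\psi(r(w))=w$ at $w_1$ contradicts $\psi'(1/\omega)=0$.
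\end{proof}

\begin{rmk}
The angle $\pi/2+\pi/N$ is the one found by Dmitriev and Dynkin \cite{DD} for the spectra of Markov chains with $N$ states. Here it locates a branch point of an infinite chain.
\end{rmk}

From now on $\lambda=\mu=1$, $N=k+1$ and $\nu=1+\eps$. For $j\ge0$ put
\begin{equation}\label{gj}
g^\nu_j(t)=\frac1{2\pi i}\oint E_\nu(t^\nu\psi(z))z^{j-1}dz,\qquad f_j=g^\nu_j+\dots+g^\nu_{j+k},
\end{equation}
where the integral is over any circle centred at $0$. Thus $g^1_j(t)$ is the probability that the walk without boundary is at $-j$ at time $t$.

\begin{lem}\label{red}
Each $\cP^\nu_n$ is a nonzero finite linear combination of the functions $f_j$ with nonnegative coefficients. Moreover, $(B^\nu)'(t)=\nu k\,g^\nu_k(t)/t$.
\end{lem}
\begin{proof}
Since $\psi'(z)=k(z^N-1)/z^2$, the residue at $r=r(s^\nu)$ gives, for large $s$,
\begin{equation}\label{ghat}
\widehat g^\nu_j(s)=\frac{s^{\nu-1}r^{j+1}}{k(1-r^N)}=-\frac{r^{j-1}}\nu\,\frac{dr}{ds},\qquad \widehat f_j(s)=\frac{s^{\nu-1}r^{j+1}}{k(1-r)}.
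\end{equation}
The coefficient of $z^n$ in the last factor of \eqref{gf} is a nonzero polynomial in $r$ with nonnegative coefficients. This proves the first claim. The second follows because $t(B^\nu)'(t)$ has transform $-d(r^k)/ds$.
\end{proof}

\section{Mittag-Leffler functions of order close to one}\label{s4}
In this section $0<\eps\le1/10$. We need a version of the usual expansion of $E_\nu$ whose error vanishes with $\eps$.

\begin{lem}\label{rem}
For $Z\ne0$ and $|\arg Z|\le\pi$, the function $R(Z)=E_\nu(Z)-\nu^{-1}\exp(Z^{1/\nu})$ satisfies
\[
|R(Z)|\le C\eps(1+|Z|)^{-3/4},\qquad |ZR'(Z)|\le C\eps\min(|Z|^{3/4},|Z|^{-3/4}).
\]
\end{lem}
\begin{proof}
Let $\mathcal H$ consist of the rays $\arg s=\pm3\pi/4$, $|s|\ge1$, joined by the unit arc through $1$. For $|Z|<1$, Hankel's formula gives
\[
R(Z)=\frac1{2\pi i}\int_{\mathcal H}D\Bigl(\log s-\frac{\log Z}\nu\Bigr)\frac{e^s\,ds}s,\qquad D(v)=\frac1{1-e^{-\nu v}}-\frac1{\nu(1-e^{-v})}.
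\]
The poles at $v=0$ cancel, so $D$ is analytic for $|\Im v|<2\pi/\nu$. Since $7\pi/4<2\pi/\nu$, the formula extends to all $Z$ in the statement. Now $D$ vanishes identically for $\nu=1$. Differentiating in $\nu$, we obtain for $|\Im v|\le7\pi/4$
\[
|D(v)|\le C\eps\min(1,e^{0.9\Re v}),\qquad|D'(v)|\le C\eps e^{-0.9|\Re v|}.
\]
Both estimates follow, as $0.9/\nu\ge3/4$.
\end{proof}

\begin{cor}\label{comp}
There is $c_0>0$ such that, for $\eps\le c_0/N$ and all $j,t$,
\[
|g^\nu_j(t)-g^1_j(t^\nu)|\le CN^4\eps\,(1+t^\nu)^{-1/2}.
\]
\end{cor}
\begin{proof}
For $|\theta|\le\pi$ we have $-\Re\psi(e^{i\theta})\ge ck\theta^2$ and $|\Im\psi(e^{i\theta})|\le Ck^2\theta^2$. So $Z=t^\nu\psi(e^{i\theta})$ satisfies $|\arg Z|\ge\pi/2+c/N$. If $c_0$ is small, then $\Re Z^a\le-c|Z|^a/N$ for all $a\in[1/\nu,1]$. The derivative of $a\exp(Z^a)$ with respect to $a$ therefore has modulus at most
\[
C(1+|Z|)^2e^{-c|Z|^a/N}\le CN^4(1+|Z|)^{-3/4}.
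\]
With Lemma \ref{rem} we get $|E_\nu(Z)-e^Z|\le CN^4\eps(1+t^\nu\theta^2)^{-3/4}$. It remains to integrate in $\theta$.
\end{proof}

\begin{thm}
For every $k$ we have $\nu_k>1$.
\end{thm}
\begin{proof}
Fix $k$. By the local limit theorem, $\inf_{y\ge0}(1+y)^{1/2}g^1_0(y)>0$. Hence $g^\nu_0\ge0$ for small $\eps$, by Corollary \ref{comp}. By \eqref{ghat}, $-\frac d{ds}\log r(s^\nu)=\nu\widehat g^\nu_0(s)$ is then completely monotone on a half-line. So are $r=r(s^\nu)$ and $\widehat f_j=\widehat g^\nu_0\,r^j(1+r+\dots+r^k)$. Bernstein's theorem gives $f_j\ge0$, and Lemma \ref{red} applies.
\end{proof}

To reach $\eps=2/N$ we must work with signed weights. Put
\[
T=N^{1/\nu}t,\qquad M=T\eps^{-\eps/\nu},\qquad\sum_{m\ge0}q_mz^m=E_\nu(T^\nu(z-1)).
\]
The $q_m$ are the continuations of the fractional Poisson probabilities to orders above one. Let $S_m$ be the random walk with steps $+k$ and $-1$, taken with probabilities $1/N$ and $k/N$. Since $\psi(z)=N(\E z^{S_1}-1)$,
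\begin{equation}\label{unif}
g^\nu_j(t)=\sum_{m\ge j}q_m\bP(S_m=-j).
\end{equation}
The next lemma locates a range of positive weights. Its proof uses a contour on which the integrand is real, as in Zolotarev's treatment of stable densities \cite{Zol}.

\begin{lem}\label{pos}
If $t>0$ and $m\ge M$, then $q_m>0$.
\end{lem}
\begin{proof}
As a function of $T$, the weight $q_m$ has Laplace transform $s^{\nu-1}(1+s^\nu)^{-m-1}$. Substitute $s=s(v)=e^{v/\nu}(1-e^{-v})^{1/\nu}$, with $v=b+ia$ and $b>0$. Along the image of a Bromwich line we get
\[
q_m=\frac1{2\pi i\nu}\int e^{Ts(v)-mv}dv.
\]
For fixed $a\in(0,\nu\pi]$ consider $F(b)=\Im s(b+ia)-ma/T$. Here $\theta=\arg s\in(0,\pi)$ and $\nu s'(v)=s+s^{-\eps}=e^vs^{-\eps}$. If $F'(b)=0$, the first expression for $s'$ gives $|s|^\nu=\sin\eps\theta/\sin\theta$. The second gives $a-\eps\theta\in\pi\mathbb Z$, whence $a\ge\eps\theta$. Therefore
\[
\Im s=(\sin\eps\theta)^{1/\nu}(\sin\theta)^{\eps/\nu}<\eps^{1/\nu}\theta\le\eps^{-\eps/\nu}a\le ma/T.
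\]
Thus $F$ is negative at each of its critical points.

Let $a<\nu\pi$, so that $F(+\infty)=+\infty$. If $a\ge\eps$, then $|s(ia)|<a^{1/\nu}\le ma/T$, so $F(0+)<0$. If $a<\eps$, then at $b=0$ we have $\theta=(a+\pi)/(2\nu)>1$, so $F'(0+)<0$ and $F$ has a critical point. In both cases $F$ takes a negative value. It therefore has exactly one zero $b(a)$ at which $F'>0$, and this zero depends smoothly on $a$.

As $a\downarrow0$, $b(a)$ stays bounded, because $\Im s\ge cae^{b/\nu}$ for large $b$ and small $a$. For $a=\nu\pi$, the function $F$ is negative at both ends, hence everywhere. So $b(a)\to\infty$ as $a\uparrow\nu\pi$.

We deform the contour to the curve $b(a)+ia$ and its conjugate. The connecting segments at infinity contribute nothing, since there $\Re s$ is bounded above and $e^{-mb}\to0$. The exponent is real on the new contour, and so
\[
q_m=\frac1{\pi\nu}\int_0^{\nu\pi}\exp\bigl(T\Re s(b(a)+ia)-mb(a)\bigr)da>0.\qedhere
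\]
\end{proof}

\section{Transient state probabilities at the maximal order}\label{s5}
In this section $\eps=2/N$, so that $M=2^{-\eps/\nu}Nt$. We aim to prove that $f_j(t)>0$ for all $j\ge0$ and $t>0$ once $k$ is large. All limits are taken along sequences $(k,j,t)$ with $k\to\infty$. The relevant parameter is $\eps\sqrt M\sim2\sqrt{t/N}$. When it is bounded, constants may depend on its bound.

\subsection{The limit kernel}
For $\eta>0$ let
\[
K_\eta(x)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{px}\widehat K_\eta(p)\,dp,\qquad\widehat K_\eta(p)=\exp\Bigl(\frac{p^2}2-\eta p\log\frac p\eta\Bigr),
\]
and let $K_0$ be the standard normal density. The function $K_\eta$ is real analytic. By Parseval's identity $(1+|x|)K_\eta\in L^2$, so $K_\eta$ is integrable, with integral $1$. Moving the contour shows that $K_\eta(x)=O(e^{px})$ for each $p>0$, and that $\int K_\eta(x)e^{-px}dx=\widehat K_\eta(p)$ for $\Re p\ge0$.

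\begin{lem}\label{llt}
If $M\to\infty$ and $\eps\sqrt M\to\eta\in[0,\infty)$, then
\[
\sup_m\Bigl|\sqrt M\,q_m-K_\eta\Bigl(\frac{M-m}{\sqrt M}\Bigr)\Bigr|\to0,\qquad\sum_m(M-m)^2q_m^2\le C\sqrt M.
\]
In particular, $K_\eta\ge0$ on $(-\infty,0]$ for every $\eta$.
\end{lem}
\begin{proof}
Let $\theta=\xi/\sqrt M\in[-\pi,\pi]$ and $w=e^{i\theta}-1$. Then
\[
\sum_mq_me^{i(m-M)\theta}=\frac{e^{h(\theta)}}\nu+e^{-iM\theta}R(T^\nu w),\qquad h(\theta)=M\bigl(w(w/\eps)^{-\eps/\nu}-i\theta\bigr).
\]
For fixed $\xi$ we have $e^{h(\theta)}\to\widehat K_\eta(i\xi)$. Since $M\eps^2$ is bounded,
\begin{align*}
\Re h(\theta)&=-M|w|\,|w/\eps|^{-\eps/\nu}\sin\frac{|\theta|-\pi\eps}{2\nu}\le C-c\xi^2,\\
|h'(\theta)|&=M\bigl|\nu^{-1}(w/\eps)^{-\eps/\nu}e^{i\theta}-1\bigr|\\
&\le CM\bigl(|\theta|+\eps+\eps^{5/4}|\theta|^{-1/4}\bigr)\le C\sqrt M\bigl(|\xi|+|\xi|^{-1/4}\bigr).
\end{align*}
Also $T^\nu\asymp M$. By Lemma \ref{rem}, the term containing $R$ has $L^1(d\theta)$ norm $O(\eps M^{-3/4})$, and its derivative has squared $L^2(d\theta)$ norm $O(\eps^2M)=O(1)$. Fourier inversion and dominated convergence give the first claim. Parseval's identity for the derivative gives the second. The last claim follows from Lemma \ref{pos}.
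\end{proof}

We shall have to integrate $K_\eta$ against the sawtooth function
\[
\Lambda(y)=e^{\alpha\lfloor y\rfloor-\gamma y}=e^{\sigma y-\alpha\{y\}}=e^{\sigma\lfloor y\rfloor-\gamma\{y\}},
\]
where $\alpha\ge0$, $\gamma=1-e^{-\alpha}$ and $\sigma=\alpha-\gamma\ge\max(0,\alpha-1)$. The decimal bounds in the next proof involve only elementary functions and the error function.

\begin{lem}\label{saw}
For all $\eta>0$, $\alpha\ge0$ and $y\in\mathbb R$,
\[
U(y):=\int K_\eta(x)\Lambda(y-\eta x/2)\,dx>0.
\]
\end{lem}
\begin{proof}
If $\alpha=0$, then $U=1$. Let $\alpha>0$ and put $\eta_0=4/(3\pi)$.

\emph{The case $\eta\ge\eta_0$.} The function $e^{-\sigma y}U(y)$ is continuous and has period one. Its $m$-th Fourier coefficient is
\[
\frac\gamma{\alpha+2\pi im}\,\widehat K_\eta\Bigl(\frac\eta2(\sigma+2\pi im)\Bigr).
\]
The coefficient with $m=0$ is positive. For $m\ge1$, the modulus divided by that coefficient is $A_m\exp(-\frac12\pi^2\eta^2m^2(1-D_m))$, where
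\[
A_m=\frac\alpha{\sqrt{\alpha^2+4\pi^2m^2}},\qquad D_m=\frac1{\pi^2m^2}\int_0^{2\pi m}\arctan\frac\xi\sigma\,d\xi\le\min\Bigl(\frac1m,\frac2\sigma\Bigr).
\]
It is thus enough to show that the numbers $u_m=A_m\exp(-\frac89m^2(1-D_m))$, $m\ge1$, have sum less than $1/2$.

If $\alpha\le3$, then $u_1\le A_1<0.431$. If $\alpha\ge3$, put $v=2\pi/\alpha$. Then
\[
\log u_1+\frac89\le\frac{16}9\,\frac v{2\pi-v}-\frac12\log(1+v^2).
\]
For $v\le1$ the right-hand side is at most $0.283v-0.293v^2<0.069$. On $[1,2\pi/3]$ it is convex, and it is below $0.05$ at both ends. Hence $u_1<0.441$ for every $\alpha$.

The number $D_m$ decreases in $\sigma$ and, by concavity of the arctangent, in $m$. Therefore
\[
\sum_{m\ge2}u_m\le A_2\sum_{m\ge2}\exp\bigl(-\tfrac89m^2(1-D_2)\bigr).
\]
This gives the following upper bounds. The entry $0.315$ comes from evaluating $D_2$ at $\sigma=3$.
\[
\begin{array}{c|cccc}
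\alpha&(0,4]&[4,9]&[9,16]&[16,\infty)\\\hline
A_2&0.304&0.583&0.787&1\\
D_2&1/2&0.315&1/4&2/15\\
\sum_{m\ge2}u_m&0.058&0.054&0.057&0.047
\end{array}
\]
So $\sum_{m\ge1}u_m<0.499$.

\emph{The case $\eta\le\eta_0$.} Let $K$ be the translate of $K_{\eta_0}$ with transform $\exp(p^2/2-\eta_0p\log p)$, that is,
\[
K(x)=\frac1\pi\int_0^\infty e^{-\xi^2/2+2\xi/3}\cos\Theta\,d\xi,\qquad\Theta=x\xi-\eta_0\xi\log\xi.
\]
We claim that
\begin{equation}\label{twofacts}
K\ge0\ \text{ on }(-\infty,1.3],\qquad\int_{1.3}^\infty|K|<0.576<\frac1{e-1}.
\end{equation}

Lemma \ref{llt} gives $K(x)\ge0$ for $x\le\eta_0\log\eta_0$, hence for $x\le-0.37$. Let $-0.37\le x\le1.3$ and put $\ell=0.88\xi+0.43$. Using $\xi\log\xi\ge\xi-1$, we see that $|\Theta|\le\ell$ for $\xi\le3$. The inequality $\cos\Theta\ge\pi/4-\Theta^2/\pi$ then yields $\cos\Theta\ge\pi/4-\ell^2/\pi$. This also holds for $\xi>3$, where the right-hand side is below $-1$. The density on $(0,\infty)$ proportional to $e^{-\xi^2/2+2\xi/3}$ has mean below $1.095$ and second moment below $1.73$. The mean of $\ell^2$ is therefore below $2.36<\pi^2/4$, and $K(x)>0$.

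Next put $\rho(\xi)=e^{-\xi^2+4\xi/3}$. Parseval's identity gives
\[
\pi\int x^2K(x)^2dx=\int_0^\infty(\xi-\tfrac23)^2\rho\,d\xi+\eta_0^2\int_0^\infty\log^2(e\xi)\,\rho\,d\xi.
\]
The first integral equals $\frac12\int_0^\infty\rho-\frac13<0.81$. In the second we use $\rho\le1+4\xi/3$ on $(0,1/e)$ and $\log^2(e\xi)\le0.65(e\xi-1)$ on $(1/e,\infty)$. This bounds it by
\[
\frac2e+\frac1{3e^2}+0.65\int_{1/e}^\infty(e\xi-1)\rho\,d\xi<0.781+2.229=3.01.
\]
Hence $\int x^2K^2<0.431$. By the Cauchy--Schwarz inequality, $\int_{1.3}^\infty|K|\le(0.431/1.3)^{1/2}<0.576$. This proves \eqref{twofacts}.

Let $F>0$ have at most exponential growth and satisfy $F(x')\le eF(x)$ whenever $x'\ge x$. Put $F_0=\inf_{x\le1.3}F(x)>0$, so that $F\le eF_0$ on $[1.3,\infty)$. Since $\int K=1$, it follows from \eqref{twofacts} that
\[
\int KF\ge F_0\Bigl(1-\int_{1.3}^\infty K^+-(e-1)\int_{1.3}^\infty K^-\Bigr)>0.
\]
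Finally, let $a=\eta/\eta_0\le1$. The quotient $\widehat K_\eta(p)/\widehat K(ap)$ is the transform of a normal variable $X$ of variance $1-a^2$. Thus
\[
U(y)=\E\int K(x)\Lambda\bigl(y-\eta(ax+X)/2\bigr)dx.
\]
The last form of $\Lambda$ shows that, for each value of $X$, the weight in this integral has the properties required of $F$.
\end{proof}

\subsection{Times of order at most $k$}
The variable $(S_m+m)/N$ is binomial, so a window of $N$ consecutive sites contains at most one possible value of $S_m$. By \eqref{unif},
\begin{equation}\label{fsum}
f_j(t)=\sum_{m\ge j}q_mc_m,\qquad c_m=\binom mi\frac{k^{m-i}}{N^m},\quad i=\Bigl\lfloor\frac{m-j}N\Bigr\rfloor.
\end{equation}
We put $c_m=0$ for $m<j$, and $\kappa=j/N$. For $m\ge j$,
\begin{equation}\label{ratio}
\frac{c_{m+1}}{c_m}=\begin{cases}\dfrac{m+1}{m+1-j}\ge1&\text{if }N\mid m+1-j,\\[2ex]\dfrac kN\,\dfrac{m+1}{m+1-i}\in[k/N,1]&\text{otherwise.}\end{cases}
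\end{equation}

\begin{lem}\label{mono}
For $m\le m'$ we have $c_m\le C\sqrt{(m'+1)/(m+1)}\;c_{m'}$.
\end{lem}
\begin{proof}
By \eqref{ratio}, the weights with the same $i$ differ by a factor of at most $e$. Put $d_i=c_{j+Ni}$ and multiply \eqref{ratio} over one block. Jensen's inequality for the convex function $y\mapsto\log(y/(y-i))$ gives
\begin{align*}
\log\frac{d_{i+1}}{d_i}&\ge\log\frac{\kappa+i+1}{i+1}-k\log\Bigl(1+\frac1k\,\frac{\kappa+1/2}{\kappa+i+1/2}\Bigr)\\
&\ge\frac\kappa{\kappa+i+1}-\frac{\kappa+1/2}{\kappa+i+1/2}\ge-\frac1{2(\kappa+i+1/2)}-\frac\kappa{2(\kappa+i+1/2)^2}.
\end{align*}
The sum over $i$ of the last term is bounded uniformly in $\kappa$. Summing, we get $c_m\le C\sqrt{(m'+N)/(m+N)}\,c_{m'}$, which implies the claim.
\end{proof}

\begin{prop}\label{short}
If $k\to\infty$, $j<M$ and $\eps\sqrt M$ is bounded, then eventually $f_j(t)>0$.
\end{prop}
\begin{proof}
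We may pass to subsequences freely. Suppose first that $M\to M_0<\infty$. We may assume that $j\le M_0$ is constant. The generating function of $(q_m)$ tends to $e^{M_0(z-1)}$ uniformly on $|z|\le2$, so $(q_m)$ tends in $\ell^1$ to a Poisson law. Also $0\le c_m\le1$, and $c_m\to1$ for each $m\ge j$. Hence $f_j(t)\to\sum_{m\ge j}e^{-M_0}M_0^m/m!>0$.

Let now $M\to\infty$ and $\eps\sqrt M\to\eta$. Put $m_*=\lceil M\rceil$ and $\tilde c_m=c_m/c_{m_*}$, and write $m=M-x\sqrt M$. By Lemmas \ref{llt} and \ref{mono} and the Cauchy--Schwarz inequality, for $L\ge1$,
\begin{equation}\label{tail}
\sum_{x\ge L}|q_m|\tilde c_m\le C\Bigl(\sqrt M\sum_{x\ge L}\frac M{(m+1)(M-m)^2}\Bigr)^{1/2}\le C\Bigl(\frac1L+\frac{\log M}{\sqrt M}\Bigr)^{1/2}.
\end{equation}
For $0<x<L$ the weights $\tilde c_m$ are bounded, and Lemma \ref{llt} applies. For $x\le0$ all terms $q_m\tilde c_m$ are positive by Lemma \ref{pos}, so Fatou's lemma applies. There are three cases.

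If $\eta=0$, then $K_0\ge0$, so the terms with $x>0$ have a sum with nonnegative lower limit. For fixed $x\le0$ we have $\tilde c_m\ge(k/N)^{m-m_*}\to1$. Hence $\liminf f_j(t)/c_{m_*}\ge1/2$.

If $\eta>0$ and $j/M\to1$, the terms with $x>0$ have a bounded sum. By \eqref{ratio}, $\tilde c_m\to\infty$ uniformly for $N\le m-m_*\le2N$. The sum of $q_m$ over this range tends to $\int_{-4/\eta}^{-2/\eta}K_\eta$. This is positive, because $K_\eta$ is analytic, nonzero, and nonnegative there. Hence $f_j(t)/c_{m_*}\to\infty$.

Finally, suppose that $\eta>0$ and $1-j/M\to e^{-\alpha}$ with $\alpha\in[0,\infty)$. For bounded $x$, the two ratios in \eqref{ratio} are $e^\alpha+o(1)$ and $1-(\gamma+o(1))/N$. We may assume that the fractional part of $(m_*-j)/N$ tends to some $y\in[0,1]$. Since $\sqrt M/N\to\eta/2$, we get $\tilde c_m\to e^{\gamma y}\Lambda(y-\eta x/2)$ for almost every $x$. Letting $L\to\infty$ in \eqref{tail} and using Lemma \ref{saw}, we obtain
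\[
\liminf f_j(t)/c_{m_*}\ge e^{\gamma y}U(y)>0.\qedhere
\]
\end{proof}

\subsection{Long times}
For larger $t$ we apply the saddle point method to \eqref{gj}. The competing contributions come from the points near the nontrivial $N$-th roots of unity. They are controlled by the factor $1+z+\dots+z^k$, which vanishes at those roots.

\begin{prop}\label{long}
If $k\to\infty$, $j<M$ and $t/N\to\infty$, then eventually $f_j(t)>0$.
\end{prop}
\begin{proof}
Put $z=e^{-u/N}$, where $u=\alpha+i\beta$ and $\alpha>0$ is to be chosen. Then
\begin{equation}\label{fint}
f_j(t)=\frac1{2\pi}\int_{-\pi N}^{\pi N}E_\nu(t^\nu\varphi(u))e^{-\kappa u}W(u)\,d\beta,
\end{equation}
where
\[
\varphi(u)=e^{u/N}(k+e^{-u})-N,\qquad W(u)=\frac1N\sum_{l=0}^ke^{-lu/N}=\frac{1-e^{-u}}{N(1-e^{-u/N})}.
\]
We have $\varphi(\alpha)>0$, and $\Im\varphi(u)$ has the sign of $\beta$ for $0<|\beta|<\pi N$, because $|\sin k\theta|\le k|\sin\theta|$. So $\Psi=\varphi^{1/\nu}$ is analytic there. In \eqref{fint} we write $E_\nu(t^\nu\varphi)=\nu^{-1}e^{t\Psi}+R(t^\nu\varphi)$.

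\emph{Step 1: the choice of $\alpha$.} Let $\alpha_1=\log N-\frac12\log\log N$. Since $\varphi'(u)=\frac kNe^{u/N}(1-e^{-u})$,
\[
N\log\Psi'(\alpha_1)=\log N-\sqrt{\log N}+O(\log\log N)>0.
\]
Thus $t\Psi'(\alpha_1)>t>M/N>\kappa$. Let $\alpha_0\asymp t^{-\nu/2}$ solve $t\Psi(\alpha_0)=1$. If $t\Psi'(\alpha_0)\ge\kappa$, take $\alpha=\alpha_0$. Otherwise take $\alpha\in(\alpha_0,\alpha_1)$ with $t\Psi'(\alpha)=\kappa$. Put $V=te^{-\alpha}\alpha^{-2\eps/\nu}$. In both cases
\begin{equation}\label{facts}
Ne^{-\alpha}\to\infty,\quad V\to\infty,\quad c\alpha^{-2}\le V\le Ct^\nu,\quad|t\Psi'(\alpha)-\kappa|\le C\sqrt V.
\end{equation}
For the last bound, note that $t\Psi'(\alpha_0)\asymp1/\alpha_0$. We measure all contributions against
\[
\mathcal N=e^{t\Psi(\alpha)-\kappa\alpha}W(\alpha)V^{-1/2}.
\]

\emph{Step 2: the arc $|\beta|\le\pi$.} For $0<\Re u\le\alpha_1$ and $|\Im u|\le\pi$ we have
\begin{equation}\label{size}
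|\varphi(u)|\asymp\frac{|u|^2}{1+|u|},\qquad|\varphi'(u)|^2\le C|\varphi(u)|.
\end{equation}
Indeed, $\varphi(u)=u+O(1)$ on this set, and $\varphi(u)/u^2$ tends locally uniformly to $\int_0^1(1-y)e^{-uy}dy$, which has no zeros with $|\Im u|\le\pi$. Since $Ne^{-\alpha}\to\infty$, it follows that, uniformly on the arc,
\[
\Psi''(u)=\frac{\varphi^{-\eps/\nu}}\nu\Bigl(\varphi''-\frac\eps\nu\frac{\varphi'^2}\varphi\Bigr)=(1+o(1))\,|u|^{-2\eps/\nu}e^{-u}.
\]
With $\beta=\xi/\sqrt V$, consider
\[
\Delta=t\bigl(\Psi(u)-\Psi(\alpha)-i\beta\Psi'(\alpha)\bigr)=-t\int_0^\beta(\beta-y)\Psi''(\alpha+iy)\,dy.
\]
By \eqref{facts}, $\Delta\to-\xi^2/2$ for fixed $\xi$. For $0<\beta\le\pi$, both $|\alpha+iy|^{-2\eps/\nu}$ and $\cos y$ decrease on $[0,\beta]$. The mean of $\cos y$ for the weight $\beta-y$ is $2(1-\cos\beta)/\beta^2\ge4/\pi^2$. Chebyshev's integral inequality therefore gives
\[
\Re\Delta\le-cte^{-\alpha}\beta^2|u|^{-2\eps/\nu}\le-c\xi^2(1+\xi^2)^{-1/4},
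\]
and the same holds for negative $\beta$ by symmetry. Also $|W(u)-W(\alpha)|\le|\beta|W(\alpha)$. By dominated convergence, the term $\nu^{-1}e^{t\Psi}$ on this arc contributes
\[
\frac{\mathcal N}{\sqrt{2\pi}}\Bigl(\exp\Bigl(-\frac{(t\Psi'(\alpha)-\kappa)^2}{2V}\Bigr)+o(1)\Bigr)\ge c\mathcal N.
\]

\emph{Step 3: the other arcs.} By symmetry we may take $\pi\le\beta\le\pi N$. Write $\beta=2\pi m+b$ with $m\ge1$ and $|b|\le\pi$. Put $a=\min(\alpha,1)$ and $\varrho_0=\varphi(\alpha)$, so that $ca^2\le\varrho_0\le C\log N$. Then
\begin{equation}\label{window}
|W(u)|\le C(a+|b|)W(\alpha).
\end{equation}
We can write $\varphi(u)+N=(N+\varrho_0-d)e^{iy/N}$, where
\[
ce^{-\alpha}b^2\le d\le3,\qquad y=\beta+N\arg(k+e^{-u}).
\]
At multiples of $\pi$ we have $y=\beta$. Moreover,
\[
0\le\frac{dy}{d\beta}=\Re\frac{k(1-e^{-u})}{k+e^{-u}}\le C(a+|b|).
\]
Hence $|y-2\pi m|\le\min\bigl(\pi,C|b|(a+|b|)\bigr)$.

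If $y\ge N$, then $|\varphi(u)|\ge cN$ and $\arg\varphi(u)\ge\pi/2+1/3$. So $\Re\Psi(u)\le-cN$, and this range contributes $o(\mathcal N)$.

For $\pi\le y\le N$ and $-3\le\varrho\le\varrho_0$, put
\[
w=(N+\varrho)e^{iy/N}-N,\qquad H(\varrho,y)=\Re w^{1/\nu},\qquad\chi=\frac yN-\frac\eps\nu\arg w.
\]
Here $\max(3,\varrho)\le|w|\le3N$, so $|w|^{-\eps/\nu}\to1$ uniformly. We have
\[
\partial_\varrho H=\nu^{-1}|w|^{-\eps/\nu}\cos\chi\ge\tfrac12,\qquad\partial_yH=-\nu^{-1}(1+\varrho/N)|w|^{-\eps/\nu}\sin\chi.
\]
In particular, $\Re\Psi(u)=H(\varrho_0-d,y)\le H(\varrho_0,y)-d/2$.

For $\varrho\ge0$ we have $0\le\arg w\le\pi/2+y/(2N)$, whence $(y-\pi)/(N+2)\le\chi\le y/N$. Consequently
\[
H(\varrho_0,y)-H(\varrho_0,2\pi)\le\begin{cases}C|b|(a+|b|)/N&\text{if }m=1,\\-c(m-1)/N&\text{if }m\ge2.\end{cases}
\]
The exact value $\nu=1+2/N$ gives $H(0,2\pi)=0$. Integrating $\partial_\varrho H$, we obtain
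\[
H(\varrho_0,2\pi)-\varrho_0^{1/\nu}\le\frac1\nu\int_0^{\varrho_0}\bigl(\max(3,\varrho)^{-\eps/\nu}-\varrho^{-\eps/\nu}\bigr)d\varrho\le-\frac{ca^2}N.
\]
Since $1/N=o(e^{-\alpha})$, the term $C|b|(a+|b|)/N$ is absorbed by the negative terms $-ca^2/N$ and $-d/2$. Altogether,
\[
\Re\Psi(u)-\Psi(\alpha)\le-c\Bigl(\frac{a^2+m-1}N+e^{-\alpha}b^2\Bigr).
\]
We now use \eqref{window}, integrate in $b$ and sum over $m$. The contribution of these arcs is at most
\[
C\mathcal N\,\alpha^{-\eps/\nu}\Bigl(ae^{-ca^2t/N}+(te^{-\alpha})^{-1/2}\Bigr).
\]
The first term is $O(\mathcal N(t/N)^{-1/4})$, because $a\alpha^{-\eps/\nu}\le\sqrt a$. The second is $o(\mathcal N)$ for $\alpha\ge1$, and it is $O(\mathcal Nt^{(\eps-1)/2})$ for $\alpha\le1$. So these arcs contribute $o(\mathcal N)$.

\emph{Step 4: the remainder.} By \eqref{size} and the polar form in Step 3, $|\varphi(u)|\ge c\min(\beta^2,|\beta|)$. Since $|W(u)|\le W(\alpha)$, Lemma \ref{rem} bounds the contribution of $R$ by
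\[
C\eps e^{-\kappa\alpha}W(\alpha)\bigl(t^{-\nu/2}+t^{-3\nu/4}N^{1/4}\bigr).
\]
This is $O(\eps\mathcal N)$, as $t\ge N$ and $V\le Ct^\nu$. We conclude that $f_j(t)\ge(c-o(1))\mathcal N>0$.
\end{proof}

\subsection{The maximal order}
We can now prove the main result.

\begin{thm}\label{main}
There is $k_0$ such that, for every $k\ge k_0$,
\[
\nu_k=1+\frac2{k+1}.
\]
Thus, for $k\ge k_0$, an order $\nu$ is admissible if and only if either $\nu\le1$, or $\lambda=\mu$ and $\nu\le1+2/(k+1)$. For $\lambda=\mu$ and $\nu=\nu_k$, all the state probabilities are strictly positive for $t>0$.
\end{thm}
\begin{proof}
By Theorem \ref{obs} and Lemma \ref{red}, it is enough to show that $f_j(t)>0$ for $\eps=2/N$, all $j\ge0$, all $t>0$ and all large $k$. Otherwise there is a sequence $(k,j,t)$ with $k\to\infty$ and $f_j(t)\le0$. By \eqref{fsum} and Lemma \ref{pos}, we must have $j<M$. Along a subsequence, $t/N$ either stays bounded or tends to infinity. The first case contradicts Proposition \ref{short}, and the second contradicts Proposition \ref{long}.
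\end{proof}

\begin{rmk}
For $\nu>1$ these distributions cannot come from an independent time change of the classical queue. Reaching $kn$ phases takes at least $n$ jumps, so \eqref{def} gives $\cP^\nu_{kn}(t)\le e^{O(n)}/\Gamma(\nu n+1)$ for fixed $k$ and $t$. A mixture of classical laws, other than $\delta_0$, gives this state probability at least $e^{-O(n)}/n!$. Our results concern one-dimensional distributions, and we do not claim a semi-Markov interpretation like that of \cite[Section 4]{ALP}.
\end{rmk}

\section{Some features of the queue beyond order one}\label{s6}
We keep the normalization $\lambda=\mu=1$.

\subsection{Mean queue length}
\begin{cor}
If $1\le\nu\le\nu_k$, then, as $t\to\infty$,
\[
\sum_nn\cP^\nu_n(t)\sim\sqrt{\frac{k(k+1)}2}\;\frac{t^{\nu/2}}{\Gamma(1+\nu/2)}.
\]
For $k\ge k_0$, the largest exponent obtained in this way is $\frac12+\frac1{k+1}$.
\end{cor}
\begin{proof}
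By \eqref{gf} and \eqref{lap}, the mean has Laplace transform $r/(s(1-r))$, with $r=r(s^\nu)$. It therefore equals $k\,\mathcal I^\nu\cP^\nu_0$, as in \cite{ALP}, and is nondecreasing. Since $\psi(z)\sim\frac12k(k+1)(1-z)^2$ at $z=1$, Karamata's theorem gives the claim.
\end{proof}

\subsection{Distribution of the busy period}
Suppose that $B^\nu$ is nondecreasing. The abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite{Wid}. So $dB^\nu$ has transform $r(s^\nu)^k$ for all $s>0$, and it is a probability measure. Let $\nu^B_k$ be the supremum of the orders for which this happens. By Lemma \ref{sub}, $B^\nu$ is a distribution function exactly when $\nu\le\nu^B_k$.

\begin{thm}
Let $\vartheta=4e^{-4/e}=0.918\ldots$ For all sufficiently large $k$,
\[
ck^{-5}\vartheta^k\le\nu^B_k-1\le Ck\,\vartheta^k.
\]
\end{thm}
\begin{proof}
Write $p(n;y)=e^{-y}y^n/n!$ and $H_i(y)=y-i-i\log(y/i)$. Counting the upward jumps and using Stirling's formula, we get
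\[
g^1_k(y)=\sum_{i\ge1}p(i-1;y)\,p(ki;ky),\qquad\frac{c\,e^{-kH_i(y)}}{\sqrt{ki}}\le p(ki;ky)\le e^{-kH_i(y)}.
\]
Put $I=-\log\vartheta=4/e-\log4>1/16$. Then $H_1(4/e)=H_2(4/e)=I$, and $H_i(4/e)\ge I$ for all integers $i\ge1$, by convexity in $i$. Hence
\begin{equation}\label{gap}
g^1_k(4/e)\le\vartheta^k.
\end{equation}
We also have
\begin{equation}\label{nogap}
g^1_k(y)\ge ck^{-1}\vartheta^ky^{-1/2}\qquad(y\ge0.9).
\end{equation}
To see this, note that $H_i(y)\le(y-i)^2/(2\min(i,y))$, and that $p(i-1;y)\ge cy^{-1/2}$ when $i\ge1$ and $|i-y|\le\sqrt y$. For $y\le k$, one term with $H_i(y)\le I$ suffices. We take $i=1$ on $[0.9,4/e]$, $i=2$ on $[4/e,2]$, and the integer nearest to $y$ for $y\ge2$. For $y\ge k$, we add the terms with $|i-y|\le\sqrt{y/k}$, each of which is at least $c/(y\sqrt k)$.

\emph{Lower bound.} Let $\eps=ck^{-5}\vartheta^k$ with $c$ small. For $t^\nu\ge0.9$, Corollary \ref{comp} and \eqref{nogap} give $g^\nu_k(t)>0$. For $0<t^\nu\le0.9$ we have $M\le0.9N\eps^{-\eps}\le k$, so $g^\nu_k(t)>0$ by \eqref{unif} and Lemma \ref{pos}. By Lemma \ref{red}, $B^\nu$ is increasing.

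\emph{Upper bound.} Suppose that $0<\eps\le1/k$ and that $B^\nu$ is the distribution function of a variable $Y$. Let $\sigma_{1/\nu}$ be an independent stable subordinator of index $1/\nu$. Then $\sigma_{1/\nu}(Y)$ has transform $r(w)^k$, so it is a classical busy period. It lies in $[0.95,1.05]$ with probability at least $e^{-1}-o(1)$, as one sees by requiring that nobody arrives during the first service. It also has the law of $Y^\nu\sigma_{1/\nu}(1)$, and $\sigma_{1/\nu}(1)\to1$ in probability. Therefore $\bP(0.9\le Y\le1.1)\ge1/4$ for large $k$.

Fix $t\in[0.9,1.1]$. The L\'evy density of $\sigma_{1/\nu}$ is of exact order $\eps$ on $[0.1,2]$. The jumps up to time $t$ with sizes outside this interval are independent of the others, and their sum is at most $1.2$ with probability at least $1/2$. Requiring exactly one jump with size in $[0.1,2]$, we see that the density of $\sigma_{1/\nu}(t)$ is at least $c\eps$ on $[1.4,1.5]$.

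The continuous density of the classical busy period is thus at least $c\eps$ on this interval, which contains $4/e$. By Lemma \ref{red} and \eqref{gap}, $c\eps\le k\vartheta^k$. For large $k$ this excludes $\eps=1/k$, and Lemma \ref{sub} excludes all larger orders.
\end{proof}

\end{document}
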